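\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\bh}{\widehat{b^2_n}}
\newcommand{\ah}{\widehat{\alpha}_n}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}

\title{Estimating the offspring variance in critical branching processes with unknown non-homogeneous immigration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\small \textbf{Abstract}}
\end{center}

\noindent The offspring variance of a critical branching process is estimated from one trajectory when the immigration laws are unknown and change with time. For immigration means $\alpha_n$ that vary regularly and tend to infinity, a consistent estimator exists if and only if $\liminf \alpha_n/(n\log n)=0$. The minimax rate is found up to a constant factor. It is $n^{-(1-\alpha)/2}(\log n)^{-3/2}$ for $\alpha_n\asymp n^\alpha$, $0<\alpha<1$, and $(\log n)^{-3/4}$ for $\alpha_n\asymp n$. An explicit estimator attains these rates without any information about immigration. When the immigration laws are known, the threshold moves from $n\log n$ to $n^{3/2}$. The proofs rest on Chebyshev polynomials, moment matching, and Hellinger distances. \newline

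\noindent \textit{Key Words:} branching processes, unknown immigration, offspring variance, minimax rate, non-existence of consistent estimators.\newline

\noindent \textit{MSC:}\ Primary 60J80; Secondary 62M05, 62C20.

\section{Introduction}

Models of renewing tissues (Yakovlev and Yanev, 2006) describe an observed population of dividing cells that is fed, at a changing rate, by a pool of stem cells. The pool is hidden, so the experimenter sees neither the newcomers nor the law by which they arrive. Each fluctuation of the counts may come from reproduction or from influx. We ask when the counts alone can separate the two sources, and how accurately.

Consider the process
\be \label{def}
Z_n=\sum_{i=1}^{Z_{n-1}}X_{n,i}+\xi_n,\qquad n\ge 1;\quad Z_0=0,
\ee
in which all variables take values in $\{0,1,2,\ldots\}$. The offspring numbers $X_{n,i}$ are independent copies of a variable $X$ with $\E X=1$ and $b^2:=\Var X<\infty$. For each $k$, the family $\{X_{k,i}\}_{i\ge1}$ is independent of the $\sigma$-algebra $\Im_k$ generated by $\xi_1,\ldots,\xi_k$ and $\{X_{j,i}\}_{j<k,\,i\ge 1}$. Only $Z_1,\ldots,Z_n$ are observed, and the parameter of interest is $b^2$.

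Theorem 1 below needs no further assumption on immigration. For the other theorems we fix a sequence
\be \label{rv}
\alpha_n=n^{\alpha}L_\alpha(n)\ge 3,\qquad \lim_{n\to\infty}\alpha_n=\infty,
\ee
with $\alpha\ge0$ and $L_\alpha$ slowly varying. Let $\mathcal I$ be the class of all sequences of independent variables $\xi_n$ such that
\be \label{class}
\E\xi_n=\alpha_n\quad\mbox{and}\quad P(\xi_n\ge \alpha_n/4)\ge 1/4,\qquad n\ge1.
\ee
The second condition excludes laws under which there is almost never anything to observe. By the Paley-Zygmund inequality, it holds if $\Var\,\xi_n\le\alpha_n^2$. By Cantelli's inequality, it also holds for every mixed Poisson law whose intensity is at least $\alpha_n/2$. Laws in different generations need not be related, and their variances may be infinite. For $M\ge6$, let $\mathcal F_M$ be the class of offspring laws with $\E X=1$ and $\E X^3\le M$.

Our estimator exploits the fact that immigration cannot make the population smaller. Write
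\be \label{Y}
Y_k:=\frac{Z_k-Z_{k-1}}{\sqrt{Z_{k-1}}}=U_k+\eta_k,\qquad
U_k:=\frac{\sum_{i=1}^{Z_{k-1}}(X_{k,i}-1)}{\sqrt{Z_{k-1}}},\qquad \eta_k:=\frac{\xi_k}{\sqrt{Z_{k-1}}}\ge0,
\ee
where ratios with zero denominator are set to zero. Let $m=[n/2]$ and $N=n-m$. A bar denotes the average over $m<k\le n$, as in $\bar Y=N^{-1}\sum_{k=m+1}^nY_k$. Put
\[
\Omega_n:=\{Z_{k-1}\ge n\mbox{ for all }m<k\le n\},\qquad \ah:=n\,(\max\{\bar Y,0\})^2 .
\]
With $T_K$ the Chebyshev polynomial of degree $K$, define $\Phi_K$ and the numbers $a_{K,j}$ by
\be \label{Phi}
\Phi_K(s):=s\,(1+T_K(1-2s)),\qquad \Phi_K(1-y)=\sum_{j=0}^{K+1}a_{K,j}\,y^j .
\ee
Fix $\kappa>0$. On $\Omega_n\cap\{\ah\ge3\}$, take $K=\lceil\kappa\log\ah\rceil$ and set
\be \label{Psi}
\Psi_n(v):=\sum_{j=0}^{K+1}a_{K,j}\,e^{-vj^2/(2K)}\,\frac1N\sum_{k=m+1}^n e^{-jY_k/\sqrt K},
\ee
\be \label{est}
\bh:=\min\left\{v\ge0:\ \Psi_n(v)\ge-\bar Y/\sqrt K\right\}.
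\ee
The minimum exists because $\Psi_n$ is continuous and $\Psi_n(\infty)=\Phi_K(1)\ge0$. Outside this event, set $\bh=0$.

For homogeneous immigration, Winnicki (1991) developed the least squares theory of $b^2$. The work closest to ours is Rahimov and Yanev (2012), where the conditional least squares estimator is shown to be asymptotically normal under growing immigration. That estimator is computed from the exact mean and variance of every $\xi_k$, and its analysis requires fourth moments. Rahimov (2021) reviews the non-homogeneous model, and Barczy and Bezd\'any (2026) give recent limit theorems for it. Non-existence of consistent estimators was proved by Lockhart (1982) for supercritical processes, by Wei and Winnicki (1990) and Winnicki (1991) under homogeneous immigration, and by Braunsteins et al.\ (2025) for supercritical controlled processes. These results concern time-homogeneous dynamics. We know of no earlier threshold or minimax rate for $b^2$ under non-homogeneous immigration.

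Eq.~(\ref{Y}) resembles a Gaussian deconvolution problem with unknown noise level, and we borrow several tools from that subject. Matias (2002) estimates the noise variance from a Laplace transform. Lindsay (1989) estimates it as the root of a positivity criterion. Wang et al.\ (2008) hide a Gaussian component by moment matching. Our largest debt is to Carpentier et al.\ (2021), who estimate the smallest mean of a Gaussian sample with sparse one-sided shifts. They introduced the combination of Chebyshev polynomials with the empirical Laplace transform, obtained lower bounds by convex separation, and found a logarithmic factor with exponent $3/2$.

Two further ingredients are needed here. The first is the exact order of the largest Gaussian variance that a non-negative variable with a given mean can absorb in its first $K$ moments (Propositions 1 and 2). The second comes from the branching structure. Reproduction noise is proportional to the current population size, and independent immigration cannot imitate this dependence. At the threshold, the resulting series of Hellinger distances diverges in the direct construction. We overcome this by randomizing the immigration laws over blocks of generations.

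For $x\ge3$, define
\be \label{rate}
r(n,x):=\min\left\{1,\ \left(\frac{x}{n\log^3x}\right)^{1/2}+\left(\frac{x}{n\log x}\right)^{3/4}\right\},
\ee
and put $r_n:=r(n,\alpha_n)$ and $R_n:=\min_{k\le n}r_k$. The first result is a confidence statement in terms of observable quantities. The $\xi_k$ may depend on each other and on the past of the population.

\head{Theorem 1} For every $M\ge6$ there are constants $\kappa,C>0$ such that, for all $n\ge2$, $t\ge3$, all offspring laws in $\mathcal F_M$, and every immigration process,
\be \label{thm1}
P\left(\Omega_n,\ \ah\ge t,\ b^2\notin\left[\bh,\ \bh+C\,r(n,\ah)\right]\right)\le Ct^{-\kappa}.
\ee

We use this $\kappa$ from now on. Call $\nu_n$ the {\it minimax rate} if two conditions hold, with suprema taken over $\mathcal F_M\times\mathcal I$:

(a) some estimators $\widetilde b^2_n$ satisfy $\lim_{C\to\infty}\limsup_{n\to\infty}\sup P(|\widetilde b^2_n-b^2|>C\nu_n)=0$;

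(b) for some $c>0$, all $n$, and all estimators, $\sup P(|\widetilde b^2_n-b^2|\ge c\nu_n)\ge1/4$.

\noindent Estimators may use $M$ and the whole sequence $\{\alpha_k\}$. Thus the lower bounds apply even when the immigration means are known exactly.

\head{Theorem 2} Under Eq.~(\ref{rv}), the minimax rate is $R_n$. Moreover, $\bh-b^2=O_P(r_n)$ uniformly over $\mathcal F_M\times\mathcal I$.

\medskip
The next theorem settles the existence of consistent estimators, with no uniformity required and with only a second offspring moment. It also allows a known bound on the immigration variance. Let $\beta_n^2\ge\alpha_n$ be regularly varying, or let $\beta_n^2\equiv\infty$. Denote by $\mathcal I_\beta$ the set of members of $\mathcal I$ with $\Var\,\xi_n\le\beta_n^2$ for all $n$.

\head{Theorem 3} Under Eq.~(\ref{rv}), there is a sequence of estimators that converges in probability to $b^2$, for every critical offspring law with finite variance and every immigration in $\mathcal I_\beta$, if and only if
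\be \label{iff}
\liminf_{n\to\infty}\ \min\left\{\frac{\alpha_n}{n\log n},\ \frac{\beta_n^2}{n\alpha_n}\right\}=0 .
\ee
If Eq.~(\ref{iff}) fails, no such sequence exists even for offspring laws in $\mathcal F_6$.

\medskip
The last theorem shows what knowledge of the immigration laws is worth. Put $q_k:=\min\{1,k/\alpha_k\}$ and $J_n:=\sum_{k=1}^nq_k^2$.

\head{Theorem 4} Under Eq.~(\ref{rv}), if estimators may depend on the laws of all the $\xi_k$, then the minimax rate is $J_n^{-1/2}$. It tends to zero if and only if $\sum_n n^2/\alpha_n^2=\infty$.

\medskip
Evaluating Eq.~(\ref{rate}) gives the following rates.

\head{Corollary 1} (i) If $\alpha<1$, then $R_n\asymp(\alpha_n/n)^{1/2}(\log\alpha_n)^{-3/2}$.

(ii) If $\alpha_n\asymp n(\log n)^p$, then
\[
R_n\asymp\left\{\begin{array}{ll}(\log n)^{(p-3)/2}, & p\le-3,\\ (\log n)^{3(p-1)/4}, & -3\le p\le1,\\ 1, & p\ge1.\end{array}\right.
\]
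In both cases $R_n\asymp r_n$, so $\bh$ is rate optimal although it does not use $\{\alpha_k\}$.

\head{Example 1 (Linear growth)} Let $\alpha_n=3n$. With known immigration laws, $b^2$ can be estimated at rate $n^{-1/2}$. With only the means known, the best rate is $(\log n)^{-3/4}$. If $\alpha_n\asymp n^{5/4}$, the first rate becomes $n^{-1/4}$, and in the second setting no consistent estimator exists.

\head{Example 2 (Immigration in bursts)} Let $\xi_n$ be independent and mixed Poisson with intensities $3n^{\alpha}\Theta_n$, where $0<\alpha<1$ and $P(\Theta_n>x)=(2x)^{-2}$ for $x\ge1/2$. Then $\Var\,\xi_n=\infty$, so the conditional least squares estimator is not defined. The error of $\bh$ is $O_P(n^{-(1-\alpha)/2}(\log n)^{-3/2})$.

\section{Preliminaries}

The letters $c,C$ denote positive constants whose values may change. In Lemmas 3 and 4 and in the propositions they are absolute. In Lemma 1 and Section 3 they depend only on $M$. Elsewhere they may also depend on $\{\alpha_k\}$ and $\{\beta_k\}$. By $G$ we denote a standard normal variable independent of everything else, and by $\chi(\cdot)$ an indicator.

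Put $A_n:=\sum_{k\le n}\alpha_k$ and $\delta_n:=(\alpha_n/n)^{1/2}$. By Karamata's theorem, $A_n\asymp n\alpha_n$ and $\sum_{k\le n}\alpha_k^2\le CA_n^2/n$. If $\alpha<1$, then also $\sum_{k\le n}1/\alpha_k\le Cn/\alpha_n$.

Let $\varphi(t):=\E e^{-t(X-1)}$. On $\{Z_{k-1}=z\}$, $z\ge 1$, we have $\E(e^{-\lambda U_k}|\Im_k)=\varphi(\lambda/\sqrt z)^z$.

\head{Lemma 1} Let $B=\max\{1,b^2\}$, $\lambda\ge0$, and $z\in\{1,2,\ldots\}$. Then $1\le\varphi(\lambda/\sqrt z)^z\le e^{B\lambda^2}$, and $\log\varphi(t)=b^2t^2/2+o(t^2)$ as $t\downarrow0$. For laws in $\mathcal F_M$ we have $B\le M$ and
\be \label{lap}
\left|\varphi(\lambda/\sqrt z)^z-e^{b^2\lambda^2/2}\right|\le C\lambda^3z^{-1/2}e^{M\lambda^2}.
\ee

\noindent{\bf Proof.} Jensen's inequality gives $\varphi\ge1$. For $0\le t\le1$ we have $-t(X-1)\le1$. Taylor's formula then gives $\varphi(t)\le1+b^2t^2$ and, with dominated convergence, the expansion at zero. On $\mathcal F_M$ it also gives $|\varphi(t)-e^{b^2t^2/2}|\le Ct^3$. For $t\ge1$, $\varphi(t)\le e^t\le e^{t^2}$. If $\lambda\le\sqrt z$, Eq.~(\ref{lap}) follows from $|x^z-y^z|\le z|x-y|\max\{x,y\}^{z-1}$. If $\lambda>\sqrt z$, it holds because $\lambda^3z^{-1/2}\ge1$. $\Box$

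\head{Lemma 2} There is $c_1>0$ such that, uniformly over $\mathcal I$ and over offspring laws with $b^2\le M$,
\[
P\left(\min_{m\le k\le n}Z_k\ge c_1A_n\right)\to1,\qquad P(\Omega_n)\to1,
\]
and the ratios $\bar\eta/\delta_n$, $\ah/\alpha_n$ and their reciprocals are $O_P(1)$.

\medskip\noindent{\bf Proof.} Apply Chebyshev's inequality to the independent variables $(\alpha_k/4)\chi(\xi_k\ge\alpha_k/4)\le\xi_k$. It shows that both $\sum_{k\le m}\xi_k$ and $\sum_{m<k\le n}\xi_k$ exceed $2c_1A_n$ with probability tending to one, for a suitable $c_1$. The martingale $Z_k-\sum_{j\le k}\xi_j$ has variance at most $b^2nA_n=o(A_n^2)$ at time $n$. Doob's inequality gives the first claim, and $A_n/n\to\infty$ gives the second.

Since $Z_k$ is a non-negative submartingale with mean $A_k$, both $\max_{k\le n}Z_k$ and $\sum_{k\le n}\xi_k$ are $O_P(A_n)$. Hence $\bar\eta$ has exact order $A_n^{1/2}/n\asymp\delta_n$ in probability. Finally, $\E\bar U^2\le b^2/N=o(\delta_n^2)$, so $\bar Y$ has the same exact order. $\Box$

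\medskip
For $0\le w\le z$, let $\Pi(z,w)$ be the law with generating function
\[
\exp(zu+wu^2/2),\qquad u=s-1.
\]
It is the law of $N_1+2N_2$, where $N_1,N_2$ are independent Poisson variables with means $z-w$ and $w/2$. If the first argument is random, $\Pi$ denotes the corresponding mixture. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity does not increase under convolution with a common law and is at most the chi-square divergence. The notation $V\sim_KV'$ means that the moments of orders $1,\ldots,K$ agree. Put $\gamma:=1/100$.

\head{Lemma 3} (i) If $z>0$ and $0\le w,w'\le z/4$, then $H^2(\Pi(z,w),\Pi(z,w'))\le C(w-w')^2/z^2$.

(ii) Let $A>0$, $K\ge1$, $\Lambda=\gamma\sqrt{KA}$, $z\ge A/2$, and $0\le w\le\gamma^2A$. Let $V,V'$ take values in $[0,2]$, with $\E V\le d$ and $\Lambda V\sim_K\Lambda V'+\sqrt wG$. Then
\[
H^2\left(\Pi(z+\Lambda V,0),\ \Pi(z+\Lambda V',w)\right)\le C(d^2+w^2/A^2)\,e^{-K}.
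\]

\noindent{\bf Proof.} Let $\pi_\mu$ be the Poisson law with mean $\mu$. If a signed measure $\nu$ has an entire generating function $e^{\mu u}\sum_jc_ju^j$, then orthogonality of the Charlier polynomials gives
\be \label{char}
\sum_{x\ge0}\frac{\nu(x)^2}{\pi_\mu(x)}=\sum_{j\ge0}\frac{j!\,c_j^2}{\mu^j}.
\ee

(i) Let $\Delta=w-w'\ge0$. After removing the common convolution factor $\Pi(z/2,w')$, we must compare $\Pi(z/2,\Delta)$ with $\pi_{z/2}$. By Eq.~(\ref{char}), their chi-square divergence is $\sum_{j\ge1}\binom{2j}{j}(\Delta/z)^{2j}\le C\Delta^2/z^2$.

(ii) Let $\mu=\exp\E\log(z+\Lambda V)$. Then $\mu=z+\Lambda v$ with $0\le v\le\E V$. The inequalities $\log(1+y)\ge y-y^2/2$ for $y\ge0$ and $e^y\ge1+y$ give
\[
z+\Lambda\E V-\mu\le\Lambda^2\E V^2/(2z)\le K.
\]
By Jensen's inequality,
\be \label{dens}
\Pi(z+\Lambda V,0)(x)\ge e^{-z-\Lambda\E V}\mu^x/x!\ge e^{-K}\pi_\mu(x).
\ee
Put $\sigma=\sqrt w/\Lambda$. The two generating functions differ by $e^{\mu u}\sum_{j>K}\Delta_j(\Lambda u)^j/j!$, where
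\[
\Delta_j=\E(V-v)^j-\E(V'-v+\sigma G)^j.
\]
Since $\E V'=\E V$, both $\E|V-v|^j$ and $\E|V'-v|^j$ are at most $2^jd$. Also $\E|G|^j\le\sqrt{j!}$. Thus $|\Delta_j|\le4^jd+(2\sigma)^j\sqrt{j!}$. Using Eq.~(\ref{char}), Eq.~(\ref{dens}), $\mu\ge A/2$, and $j!\ge(K/e)^j$ for $j>K$, we bound the chi-square divergence by
\[
2e^K\sum_{j>K}\left(d^2(32e\gamma^2)^j+(8w/A)^j\right).
\]
Both $32e\gamma^2$ and $8w/A$ are less than $e^{-2}$, and the claim follows. $\Box$

\medskip
The next lemma is a form of the Hellinger process bound (Jacod and Shiryaev, 2003: Chapter V).

\head{Lemma 4} Let $P_1,P_0$ be laws of a finite sequence, given by conditional densities $p_{1,j},p_{0,j}$ of the $j$th term given its past. Let $h_j^2=H^2(p_{1,j},p_{0,j})$, and let $E_j$ be events determined by that past. There is an absolute constant $s_0>0$ such that, if
\[
P_1\Big(\bigcup_jE_j^c\Big)\le s_0\quad\mbox{and}\quad \E_{P_1}\sum_jh_j^2\chi(E_j)\le s_0,
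\]
then $P_1(F)+P_0(F^c)\ge1/2$ for every event $F$.

\medskip\noindent{\bf Proof.} Under $P_1$, the variable $L_j=((p_{0,j}/p_{1,j})^{1/2}-1)\chi(E_j)$ has conditional mean $-h_j^2\chi(E_j)/2$ and conditional second moment at most $h_j^2\chi(E_j)$. Hence $\E\sum L_j^2\le s_0$ and $\E|\sum L_j|\le s_0+\sqrt{s_0}$. For small $s_0$, with probability at least $3/4$ all $E_j$ occur, $\sum L_j^2\le1/20$, and $\sum L_j\ge-1/20$. On that event the likelihood ratio is
\[
\prod_j(1+L_j)^2\ge\exp\Big(2\sum_j(L_j-L_j^2)\Big)\ge e^{-1/5}.
\]
Therefore $\int\min\{dP_1,dP_0\}\ge(3/4)e^{-1/5}>1/2$. $\Box$

\medskip
We recall two classical facts (Rivlin, 1990). Let $g$ be a polynomial of degree at most $K$ with $|g|\le1$ on an interval $I$. Then $|g'|\le2K^2/|I|$ on $I$ (Markov), and $|g(x)|\le T_K(1+2\,{\rm dist}(x,I)/|I|)$ for all real $x$ (Chebyshev).

The rate in Eq.~(\ref{rate}) originates in the function
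\[
\rho_K(d):=\frac{d}{K^2}+\frac{d^{3/2}}{K}.
\]
Proposition 1 shows that $\Phi_K$ detects a Gaussian perturbation whose variance exceeds a multiple of $\rho_K(d)$. Proposition 2 shows that no polynomial of degree $K$ does essentially better.

\head{Proposition 1} There are absolute constants $d_0,C>0$ with the following property. If $K\ge1$, $\sigma\ge 0$, $0<d\le d_0$, $V\ge0$, $\E V\le d$, and
\[
\E\,\Phi_K\left(1-e^{-V-\sigma G}\right)\ge-d,
\]
then $\sigma^2\le C\rho_K(d)$.

\medskip\noindent{\bf Proof.} Assume $\sigma>0$. Let $S=1-e^{-V-\sigma G}$ and $\Gamma(s)=2s-\Phi_K(s)$. Then
\[
\Gamma(s)=2s\sin^2(K\arcsin\sqrt s),\ \ 0\le s\le1;\qquad \Gamma(-w)=2w\sinh^2(K\,{\rm arsinh}\sqrt w),\ \ w\ge0.
\]
In particular, $\Gamma(S)\ge0$. Since $\E S\le1-\E e^{-V}\le d$, the hypothesis gives
\be \label{3d}
\E\,\Gamma(S)\le3d.
\ee

{\it Case $d\le1/(2K^2)$.} We have $\sin x\ge2x/\pi$ on $[0,\pi/2]$ and $\sinh Kx\ge K\sinh x$ for $x\ge0$. Hence $\Gamma(s)\ge K^2s^2/2$ for all $s\le K^{-2}$. The event $\{V\le K^{-2}\}$ has probability at least $1/2$. Given $V$, the event $\{G<0,\ |V+\sigma G|\ge\sigma/4\}$ has probability at least $1/2-1/(2\sqrt{2\pi})>1/4$. When both occur, $S\le V+\sigma G\le K^{-2}$ and $|S|\ge|V+\sigma G|/2\ge\sigma/8$. So Eq.~(\ref{3d}) yields $K^2\sigma^2/1024\le3d$.

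{\it Case $d>1/(2K^2)$.} Choose $c_0\in(0,1)$ with $P(G\le-y)\ge c_0e^{-y^2}$ for all $y\ge0$. Put $d_0=c_0/24$, $w=d/d_0\le1$, and $x=K\sqrt w$, so that $x\ge2$. If $V\le w$ and $\sigma G\le-2w$, then $S\le-w$. Because ${\rm arsinh}\sqrt w\ge\sqrt w/2$, we then have
\[
\Gamma(S)\ge\Gamma(-w)\ge w(\cosh x-1)\ge we^x/4.
\]
Since $P(V\le w)\ge1/2$, Eq.~(\ref{3d}) gives
\[
3d\ge\frac{c_0w}{8}\exp(x-4w^2/\sigma^2)=3d\exp(x-4w^2/\sigma^2).
\]
Thus $\sigma^2\le4w^2/x=4d_0^{-3/2}d^{3/2}/K$. $\Box$

\head{Proposition 2} There is an absolute constant $c_*>0$ with the following property. If $K\ge2$, $0<d\le1/12$, and $0<\sigma^2\le c_*\rho_K(d)$, then there are variables $V_0,V_1$ with values in $[0,1]$ such that $\E V_0=\E V_1\le2d$ and $V_0\sim_KV_1+\sigma G$.

\medskip\noindent{\bf Proof.} Let $V_0$ range over all laws on $[0,1]$, and $V_1$ over all laws on $[d,1-d]$ with mean at most $2d$. The moment vectors of $V_0$ and of $V_1+\sigma G$ form two compact convex subsets of $\mathbb R^K$. Suppose that they are disjoint. Strict separation gives a polynomial $p$ of degree at most $K$ such that
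\be \label{sep}
p\ge0\mbox{ on }[0,1],\qquad \E\,p(V_1+\sigma G)<0\mbox{ for every admissible }V_1.
\ee
Normalize $p$ so that the maximum of $p(x)/(x+K^{-2})$ over $[d,1-d]$ equals $1$, and let $x_*$ be a maximizer. Let $V_1$ equal $x_*$ with probability $q=d/(x_*+K^{-2})$, and $d$ otherwise. This $V_1$ is admissible, and $q\,p(x_*)=d$. We show that it violates Eq.~(\ref{sep}).

Write $p(x)=p(d)+(x-d)g(x)$. The interval $I=[2d+K^{-2},1-d]$ has length at least $1/2$. On $I$ we have $|p(x)-p(d)|\le x+K^{-2}\le2(x-d)$, so $|g|\le2$. Since $T_K(1+2w)\le e^{2K\sqrt w}$ for $w\ge 0$,
\be \label{growth}
|g(x)|\le2\exp\left(3K\,{\rm dist}(x,I)^{1/2}\right),\qquad x\in\mathbb R.
\ee

{\it Case $d\le K^{-2}$.} Here $\sigma^2K^4\le2c_*dK^2\le2c_*$. By Eq.~(\ref{growth}), $|g|\le C$ on $[0,1]$. Iterating Markov's inequality gives $|g^{(j)}|\le C(2K^2)^j$ there. Hence $|p^{(j)}(x)|\le C(x+K^{-2})(4K^2)^j$ for $j\ge1$ and $x\in[d,1]$. For such $x$ and $c_*\le1$,
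\[
|\E\,p(x+\sigma G)-p(x)|=\Big|\sum_{j\ge1}\frac{(\sigma^2/2)^j}{j!}\,p^{(2j)}(x)\Big|\le Cc_*dK^2(x+K^{-2}).
\]
Now $\E\,p(V_1)\ge d$ and $\E V_1+K^{-2}\le3K^{-2}$. Therefore $\E\,p(V_1+\sigma G)\ge d-3Cc_*d$, which is positive for small $c_*$.

{\it Case $d>K^{-2}$.} Put $y=K\sqrt d>1$. For $c_*\le1/2$ we have $\sigma^2\le2c_*d^2/y\le d^2$. By Eq.~(\ref{growth}), $|g|\le2e^{6y}$ on $[0,1]$. Markov's inequality then gives $|p'(x)|\le6K^2x_*e^{6y}$ for $|x-x_*|\le d$. So $p\ge p(x_*)/2$ within distance $w_0=e^{-6y}/(12K^2)\le d$ of $x_*$. Also $P(\sigma|G|\le w_0)\ge cw_0/d\ge ce^{-8y}$. Thus, for an absolute $c_2>0$,
\be \label{gain}
\E\left(p(V_1+\sigma G)\,\chi(V_1+\sigma G\in[0,1])\right)\ge c_2d\,e^{-8y}.
\ee
Let $W=\sigma|G|/d$. If $V_1+\sigma G\notin[0,1]$, then $W>1$ and ${\rm dist}(V_1+\sigma G,I)\le3dW$. In that case Eq.~(\ref{growth}) and $V_1\ge d$ give
\[
|p(V_1+\sigma G)|\le2d+2(V_1+dW)e^{6y\sqrt W}\le CV_1e^{7yW}.
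\]
For any $\tau>0$, the contribution of this event is therefore at most
\[
Cd\,e^{-\tau y}\,\E e^{(7+\tau)yW}\le2Cd\exp\left(-\tau y+(7+\tau)^2c_*y\right)
\]
in absolute value. Take $\tau>9$ with $2Ce^{9-\tau}<c_2$, and then $c_*\le(7+\tau)^{-2}$. The last bound is then smaller than the right side of Eq.~(\ref{gain}), which contradicts Eq.~(\ref{sep}). $\Box$

\section{Proof of Theorem 1}

For $\lambda\ge0$, define
\[
e_n(\lambda):=\frac1N\sum_{k=m+1}^n\chi(Z_{k-1}\ge n)\,e^{-\lambda\eta_k}\left(e^{-\lambda U_k}-e^{b^2\lambda^2/2}\right).
\]
The factor $\chi(Z_{k-1}\ge n)e^{-\lambda\eta_k}$ is $\Im_k$-measurable and lies in $[0,1]$. Split each term into a martingale difference and its conditional mean. Lemma 1 gives
\[
\E|e_n(\lambda)|\le N^{-1/2}e^{2M\lambda^2}+C\lambda^3n^{-1/2}e^{M\lambda^2}.
\]
All zeros of $T_K(2y-1)$ are positive, so the absolute values of its coefficients sum to $|T_K(-3)|\le6^K$. Hence $\sum_j|a_{K,j}|\le4\cdot6^K$. Since $j/\sqrt K\le2\sqrt K$ for $j\le K+1$, there is $C_1=C_1(M)>0$ such that, for every non-random $K\ge1$,
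\[
D_K:=\sum_{j=0}^{K+1}|a_{K,j}|\,|e_n(j/\sqrt K)|\quad\mbox{satisfies}\quad\E D_K\le e^{C_1K}n^{-1/2}.
\]

Take $\kappa=1/(4C_1+8)$. By enlarging $C$ in Eq.~(\ref{thm1}), we may assume $t\ge e^{1/\kappa}$. Outside an event of probability at most $2t^{-\kappa}+2M/t$,
\be \label{good}
D_K\le e^{(C_1+1)K}n^{-1/2}\ \mbox{ for all }K\ge\kappa\log t,\qquad|\bar U|\le(t/n)^{1/2}.
\ee
Fix an outcome in $\Omega_n\cap\{\ah\ge t\}$ for which Eq.~(\ref{good}) holds, and let $K=\lceil\kappa\log\ah\rceil$. Then
\[
\sqrt K\,e^{(C_1+1)K}\le e^{(C_1+2)K}\le e^{C_1+2}\,\ah^{1/4}\le\ah^{1/2}.
\]
With $d:=2\bar Y/\sqrt K$, this gives $D_K\le d/2$. Also $\bar\eta\le\bar Y+|\bar U|\le2\bar Y$.

On an auxiliary probability space, let $V=\eta_k/\sqrt K$ with $k$ uniformly distributed on $\{m+1,\ldots,n\}$. Then $V\ge0$ and $\E V\le d$. For $0\le v\le b^2$, put $\sigma_v^2=(b^2-v)/K$. Since $\E e^{-j(V+\sigma G)}=e^{j^2\sigma^2/2}\E e^{-jV}$, Eq.~(\ref{Phi}) and (\ref{Psi}) give
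\be \label{approx}
\left|\Psi_n(v)-\E\,\Phi_K\left(1-e^{-V-\sigma_vG}\right)\right|\le D_K\le d/2.
\ee

At $v=b^2$ the expectation is non-negative, because $\Phi_K\ge0$ on $[0,1]$. Thus $\Psi_n(b^2)\ge-d/2$, and so $\bh\le b^2$.

At $v=\bh$, Eq.~(\ref{est}) and (\ref{approx}) show that the expectation is at least $-d$. If $d\le d_0$, Proposition 1 yields
\[
b^2-\bh\le C\left(\frac dK+d^{3/2}\right)\le C\left(\left(\frac{\ah}{nK^3}\right)^{1/2}+\left(\frac{\ah}{nK}\right)^{3/4}\right).
\]
We always have $b^2-\bh\le M$, so the same bound holds, with a larger $C$, when $d>d_0$. Since $K\ge\kappa\log\ah$, the two bounds give $b^2-\bh\le C\,r(n,\ah)$. $\Box$

\section{Proof of Theorem 2}

Theorem 1 and Lemma 2 give $\bh-b^2=O_P(r_n)$ uniformly. If $R_n\to0$, choose $k_n\le n$ with $r_{k_n}=R_n$. Then $k_n\to\infty$, and the estimator (\ref{est}) computed from the first $k_n$ generations has error $O_P(R_n)$. If $\inf R_n>0$, a constant estimator suffices. It remains to prove the lower bound.

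\head{Step 1: Two hypotheses.} Let $0<R\le R_n$. Let $\theta>0$ be a small constant, to be chosen independently of $n$ and $R$. The constants $c,C$ below do not depend on $\theta$, $n$, or $R$. Put
\[
\varepsilon=\theta R,\qquad k_0=\lceil\theta/\varepsilon^2\rceil\ge1/\theta.
\]
Since $R\le r_k\le2\delta_k$, we have
\be \label{alow}
1/\alpha_k\le4\theta^2/(\varepsilon^2k),\qquad k\le n.
\ee
Under hypothesis $i\in\{0,1\}$, the offspring law is $\Pi(1,i\varepsilon)$. It has mean $1$, variance $1+i\varepsilon$, and third moment $5+6i\varepsilon\le6$. For $k\le k_0$, let $\xi_k$ be Poisson with mean $\alpha_k$ under both hypotheses. For $k_0<k\le n$, put
\[
K_k=\lceil2\log\alpha_k\rceil,\quad\Lambda_k=\gamma\sqrt{K_kA_{k-1}},\quad d_k=\min\left\{\frac1{12},\frac{\alpha_k}{8\Lambda_k}\right\},\quad\sigma_k^2=\frac{\varepsilon}{\gamma^2K_k}.
\]
Then $d_k\asymp\min\{1,\delta_kK_k^{-1/2}\}$, so $K_k\,\rho_{K_k}(d_k)\ge cr_k$. For small $\theta$, Proposition 2 applies to $(K_k,d_k,\sigma_k)$ and provides variables $V_{k,0},V_{k,1}$. Under hypothesis $i$, let the $\xi_k$ be independent and mixed Poisson with intensities
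\[
\Theta_{k,i}=\alpha_k+\Lambda_k(V_{k,i}-\E V_{k,i})\ge3\alpha_k/4.
\]
After time $n$ we may again use Poisson laws. Both immigration sequences belong to $\mathcal I$, and
\be \label{match}
\Theta_{k,0}\sim_{K_k}\Theta_{k,1}+\sqrt{\varepsilon A_{k-1}}\,G.
\ee

Let $P_i$ be the law of the trajectory under hypothesis $i$. We shall verify the conditions of Lemma 4. Taking $F=\{\widetilde b^2_n<1+\varepsilon/2\}$ then shows that every estimator errs by at least $\varepsilon/2$ with probability at least $1/4$ under one of the hypotheses. With $R=R_n$, this is the required bound.

By Lemma 3(i), the generations $k\le k_0$ contribute at most $C\varepsilon^2k_0\le C\theta$ to $\sum h_k^2$. We may therefore assume $k_0<n$.

\head{Step 2: Size of the population.} Expectations now refer to $P_1$. Let $\ell_k=1$ if $\alpha<1$, and $\ell_k=\log(k+1)$ if $\alpha\ge1$. We have
\[
\Var\,\Theta_{k,1}\le2\Lambda_k^2d_k\le\min\{\Lambda_k^2,\alpha_k\Lambda_k\}\le CA_k\ell_k,
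\]
where for $\alpha<1$ we used $\alpha_k\Lambda_k/A_k\le C\delta_kK_k^{1/2}\le C$. So the increments of the martingale $\widetilde Z_k=Z_k-A_k$ have variances at most $CA_k\ell_k$. With $x_k=Z_{k-1}/A_{k-1}$, it follows that
\be \label{xk}
\E(x_k-1)^2\le C\ell_k/\alpha_k.
\ee
Let $E_k$ be the event that $|x_l-1|\le1/3$ for all $k_0<l\le k$. The H\'ajek-R\'enyi inequality for martingales gives
\be \label{HR}
P_1(E_n^c)\le C\left(\frac{\ell_{k_0}}{\alpha_{k_0}}+\sum_{k=k_0+1}^n\frac{\ell_k}{k\alpha_k}\right)\le C\theta^{1/2}.
\ee
For $\alpha<1$, the last step follows from Eq.~(\ref{alow}). For $\alpha\ge1$, the expression in parentheses is at most $Ck_0^{-1/2}$.

\head{Step 3: The case $\alpha\ne1$.} Let $k>k_0$ and $z=Z_{k-1}$. The two transition laws are $\Pi(z+\Theta_{k,1},\varepsilon z)$ and $\Pi(z+\Theta_{k,0},0)$. On $E_k$, compare each with $\Pi(z+\Theta_{k,1},\varepsilon A_{k-1})$. For the first we use Lemma 3(i), and for the second Eq.~(\ref{match}) and Lemma 3(ii). Since $d_k\le C\delta_k$, $\varepsilon\le2\delta_k$, and $e^{-K_k}\le\alpha_k^{-2}$,
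\[
h_k^2\chi(E_k)\le C\varepsilon^2(x_k-1)^2+\frac{C}{k\alpha_k}.
\]
By Eq.~(\ref{xk}) and (\ref{HR}),
\be \label{total}
\E\sum_{k\le n}h_k^2\chi(E_k)\le C\theta^{1/2}+C\varepsilon^2\sum_{k\le n}\frac{\ell_k}{\alpha_k}.
\ee
If $\alpha>1$, the series converges and the last term is at most $C\theta^2$. If $\alpha<1$, that term is at most $C\varepsilon^2n/\alpha_n\le C\theta^2$ by Eq.~(\ref{alow}). So Lemma 4 applies for small $\theta$.

\head{Step 4: The case $\alpha=1$.} Now the last term of Eq.~(\ref{total}) may be unbounded, and we modify the construction. Divide the generations $k>k_0$ into blocks
\[
B_j=\{k>k_0:\ j^2\le k<(j+1)^2\},
\]
and let $k(j)$ be the first element of a non-empty block. Let $f(x)=30x^2(1-x)^2$ on $[0,1]$ and $f=0$ elsewhere. Since $\sqrt f$ is Lipschitz, $H^2(f,f(\cdot-t))\le Ct^2$. Let $\omega_j$ be independent, with $j^{1/4}\omega_j$ having density $f$.

Gauss-Hermite quadrature with $K_k$ nodes provides variables $G_k$ with $G_k\sim_{K_k}G$ and $|G_k|\le2\sqrt{K_k}$. We take them independent of each other and of the rest. Under both hypotheses, replace the intensity by
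\be \label{mask}
\Theta_{k,i}+\sqrt{\omega_jA_{k-1}}\,G_k,\qquad k\in B_j.
\ee
The added term is bounded in absolute value by $2\gamma^{-1}j^{-1/8}\Lambda_k=k^{15/16+o(1)}$. For small $\theta$ and $k>k_0$, it is thus at most $\min\{\alpha_k/4,\Lambda_k/2\}$, and also $\Lambda_k\le A_{k-1}/3$. For each fixed sequence $\{\omega_j\}$, the immigration belongs to $\mathcal I$ and Step 2 remains valid. Now let $P_i$ be the mixture over $\{\omega_j\}$. An error probability of at least $1/4$ under a mixture implies the same bound for the supremum over its components.

Enlarge the observed sequence by inserting, just before $Z_{k(j)}$, the variable
\[
W_j=\omega_j+\varepsilon x_{k(j)}\ \mbox{ under }P_1,\qquad W_j=\omega_j+\varepsilon\ \mbox{ under }P_0.
\]
It suffices to apply Lemma 4 to the enlarged sequence. The two conditional laws of $W_j$ are translates of each other. By Eq.~(\ref{xk}), the expectation of their squared Hellinger distance is at most
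\be \label{cost1}
Cj^{1/2}\,\E(x_{k(j)}-1)^2\le Cj^{-5/4}.
\ee

Next let $k\in B_j$. The enlarged past determines $\omega_j$ under each hypothesis. It equals $\omega=W_j-\varepsilon x_{k(j)}$ under $P_1$ and $\omega'=W_j-\varepsilon$ under $P_0$. Pasts with $\omega'\notin[0,j^{-1/4}]$ form a $P_0$-null set, and there we define the $P_0$-transition to equal the $P_1$-transition. Otherwise put $w=\varepsilon x_{k(j)}A_{k-1}$. Since $(\omega'+\varepsilon)A_{k-1}=\omega A_{k-1}+w$, Eq.~(\ref{match}) gives
\[
\Theta_{k,0}+\sqrt{\omega'A_{k-1}}\,G_k\ \sim_{K_k}\ \Theta_{k,1}+\sqrt{\omega A_{k-1}}\,G_k+\sqrt w\,G.
\]
On $E_k$ we repeat Step 3 with $w$ in place of $\varepsilon A_{k-1}$. Lemma 3(ii) is applied with $d=2$ to
\[
V=V_{k,0}+\tfrac12+\sqrt{\omega'A_{k-1}}\,G_k/\Lambda_k\in[0,2]
\]
and the analogous $V'$. The non-random part of the intensity is at least $Z_{k-1}-\Lambda_k/2\ge A_{k-1}/2$, as that lemma requires. We obtain
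\[
h_k^2\chi(E_k)\le C(x_k-x_{k(j)})^2+C\alpha_k^{-2}.
\]
Here
\[
x_k-x_{k(j)}=\frac{\widetilde Z_{k-1}-\widetilde Z_{k(j)-1}}{A_{k-1}}+(x_{k(j)}-1)\left(\frac{A_{k(j)-1}}{A_{k-1}}-1\right).
\]
Since $k-k(j)\le2\sqrt k$, Step 2 yields
\be \label{cost2}
\E\,h_k^2\chi(E_k)\le C\left(\frac{\sqrt k\,\ell_k}{A_k}+\frac{\ell_k}{k\alpha_k}+\frac1{\alpha_k^2}\right)\le Ck^{-5/4}.
\ee
We sum Eq.~(\ref{cost1}) over $j\ge\sqrt{k_0}-1$ and Eq.~(\ref{cost2}) over $k>k_0$. Both sums are tails of convergent series, and $k_0\ge1/\theta$. Hence Lemma 4 applies for small $\theta$. $\Box$

\section{Proofs of Theorems 3 and 4}

\noindent{\bf Proof of Theorem 3.} {\it Sufficiency.} Under Eq.~(\ref{iff}), one of the two ratios tends to zero along a non-random subsequence. It is enough to estimate $b^2$ consistently along it, since the latest estimate can be kept at intermediate times. The limits below are taken along this subsequence.

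Suppose first that $\alpha_n=o(n\log n)$. Put $\lambda=(1+\delta_n)^{1/2}(\log n)^{1/4}$. Then $\lambda\to\infty$, $\delta_n=o(\lambda)$, and $\lambda^2=o(\log n)$. Define
\[
L_n=\frac1N\sum_{k=m+1}^ne^{-\lambda Y_k},\qquad L'_n=\frac1N\sum_{k=m+1}^ne^{-\lambda\eta_k}\,\E(e^{-\lambda U_k}|\Im_k).
\]
By Lemma 1, $\E(L_n-L'_n)^2\le e^{4B\lambda^2}/N=n^{-1+o(1)}$. On $\Omega_n$, Lemma 1 and Jensen's inequality give
\[
-\lambda\bar\eta+o(\lambda^2)\le\log L'_n-b^2\lambda^2/2\le o(\lambda^2).
\]
By Lemma 2, $\bar\eta=o_P(\lambda)$. Thus $2\lambda^{-2}\log L'_n\to b^2$ in probability, and in particular $P(L'_n\ge n^{-1/4})\to1$. It follows that $L_n/L'_n\to1$ in probability, so $2\lambda^{-2}\log L_n$ is consistent.

Suppose next that $\beta_n^2=o(n\alpha_n)$. With $\zeta_k=(\xi_k-\alpha_k)/\sqrt{Z_{k-1}}$, use the analogue of the estimator of Heyde (1974):
\[
\frac1N\sum_{k=m+1}^n\frac{(Z_k-Z_{k-1}-\alpha_k)^2}{Z_{k-1}}=\frac1N\sum_{k=m+1}^n(U_k+\zeta_k)^2.
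\]
Lemma 2 and the regular variation of $\beta_n^2$ give $N^{-1}\sum\zeta_k^2=O_P(\beta_n^2/A_n)=o_P(1)$. The variables $z^{-1}(\sum_{i\le z}(X_{1,i}-1))^2$, $z\ge1$, have mean $b^2$ and converge in law to $b^2G^2$. They are therefore uniformly integrable, and so are the $U_k^2$. The weak law for uniformly integrable martingale differences, together with $P(\Omega_n)\to1$, gives $N^{-1}\sum U_k^2\to b^2$ in probability. The cross term vanishes by the Cauchy-Schwarz inequality.

{\it Necessity.} If Eq.~(\ref{iff}) fails, then $\alpha_k\ge ck\log k$ and $\beta_k^2\ge ck\alpha_k$ for large $k$. In particular, $R:=\inf_kr_k>0$, and the $d_k$ are bounded away from zero. Use the construction of Section 4 with this $R$, for all $k$ at once. In place of the pair from Proposition 2, take
\[
V_{k,1}=2\sqrt\varepsilon/\gamma,\qquad V_{k,0}=V_{k,1}+\sigma_kG'_k,
\]
where $G'_k$ is an independent copy of the quadrature variable $G_k$. For small $\theta$, this pair has all the properties stated in Proposition 2.

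For $k\le k_0$ we have $\Var\,\xi_k=\alpha_k\le\beta_k^2$. For $k>k_0$, under either hypothesis and for every fixed $\{\omega_j\}$,
\[
\Var\,\xi_k\le\alpha_k+(\varepsilon+Ck^{-1/8})A_{k-1}\le\beta_k^2
\]
if $\theta$ is small. So every component of $P_0$ and $P_1$ belongs to $\mathcal F_6\times\mathcal I_\beta$. An estimator consistent for each component would be consistent under $P_0$ and $P_1$, by dominated convergence. But Section 4 shows that, for every $n$,
\[
P_1(\widetilde b^2_n<1+\varepsilon/2)+P_0(\widetilde b^2_n\ge1+\varepsilon/2)\ge1/2.
\]
This is a contradiction. $\Box$

\head{Proof of Theorem 4.} {\it Upper bound.} We may assume $J_n\to\infty$. Let $g_k(t)=\E e^{-t\xi_k}$, which is now known, and put
\[
t_k=(Z_{k-1}+\alpha_k^2)^{-1/2},\qquad y_k=t_k^2Z_{k-1}/2,\qquad Q_k=\frac{e^{-t_k(Z_k-Z_{k-1})}}{g_k(t_k)}.
\]
By Jensen's inequality, $g_k(t_k)\ge e^{-1}$. Lemma 1 shows that, given $Z_1,\ldots,Z_{k-1}$, the variable $Q_k$ has mean $e^{b^2y_k}+O(y_kt_k)$ and second moment at most $C$.

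Let $\chi_k=\chi(Z_{k-1}\ge c_1A_k)$. When $\chi_k=1$, we have $y_k\ge cq_k$ and $t_k\le Ck^{-1/2}$. Also $\E y_k\le\min\{1,A_k/\alpha_k^2\}\le Cq_k$. Define
\[
\Xi_n(v)=\sum_{k\le n}q_k\chi_k\,(Q_k-e^{vy_k}).
\]
Since $k\ge J_k$ and $\sum_{k\le n}q_k^2J_k^{-1/2}\le2J_n^{1/2}$,
\[
\E|\Xi_n(b^2)|\le CJ_n^{1/2}+C\sum_{k\le n}q_k^2k^{-1/2}\le CJ_n^{1/2}.
\]
For $v\ge0$ we have $-\Xi_n'(v)\ge c\sum_{k\le n}q_k^2\chi_k$. By Lemma 2, $\E\sum_{k\le n}q_k^2(1-\chi_k)=o(J_n)$ uniformly. Hence a minimizer of $|\Xi_n|$ over $[0,M]$ differs from $b^2$ by $O_P(J_n^{-1/2})$, uniformly.

{\it Lower bound.} Let $\varepsilon=\theta J_n^{-1/2}$ and take the offspring laws $\Pi(1,0)$ and $\Pi(1,\varepsilon)$. Under both hypotheses, let $\xi_k$ be mixed Poisson with intensity $\Theta_k=\alpha_k(1/2+V)$, where $V$ has the Beta$(5,5)$ law. This immigration belongs to $\mathcal I$. The density $f_k$ of $\Theta_k$ is twice continuously differentiable, and $\int(f_k'')^2/f_k=C\alpha_k^{-4}$.

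Put $p_t=\Pi(z+\Theta_k,tz)$ for $0\le t\le\varepsilon$. Differentiation in $t$ multiplies the generating function by $zu^2/2$. Two integrations by parts then give
\[
\partial_tp_t=\frac z2\int\Pi(z+x,tz)\,f_k''(x)\,dx.
\]
By the Cauchy-Schwarz inequality, $\sum_i(\partial_tp_t(i))^2/p_t(i)\le Cz^2\alpha_k^{-4}$. Integrating in $t$, and also using Lemma 3(i), we find
\[
h_k^2\le C\varepsilon^2\min\{1,\ Z_{k-1}^2\alpha_k^{-4}\}.
\]
Since $\Var\,Z_k\le2kA_k+C\sum_{j\le k}\alpha_j^2\le CA_k^2$, we obtain $\E\sum_{k\le n}h_k^2\le C\varepsilon^2J_n=C\theta^2$. For small $\theta$, Lemma 4 completes the proof. $\Box$

\section{Conclusion}

The offspring variance of a critical population can be recovered without a model for immigration when the immigration mean grows more slowly than $n\log n$. At that order and beyond, even exact knowledge of the means is not enough. Theorem 2 gives the best attainable accuracy, and Theorem 4 shows how much a correct model adds. The constants, including $\kappa$, have not been optimized, and their calibration for samples of moderate size remains open. Another open question is the minimax rate under the additional variance bound of Theorem 3.

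\vspace{0.3cm}\noindent{\bf REFERENCES}

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barczy, M. and Bezd\'any, D. (2026). Functional limit theorems for Galton-Watson processes with inhomogeneous immigration. arXiv:2609.18503.

Braunsteins, P., Hautphenne, S., and Kerlidis, J. (2025). Existence and non-existence of consistent estimators in supercritical controlled branching processes. arXiv:2504.03389.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021). Estimating minimum effect with outlier selection. {\it Annals of Statistics, 49}: 272-294.

Heyde, C.C. (1974). On estimating the variance of the offspring distribution in a simple branching process. {\it Advances in Applied Probability, 6}: 421-433.

Jacod, J. and Shiryaev, A.N. (2003). {\it Limit Theorems for Stochastic Processes.} Berlin: Springer.

Lindsay, B.G. (1989). Moment matrices: applications in mixtures. {\it Annals of Statistics, 17}: 722-740.

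Lockhart, R. (1982). On the non-existence of consistent estimates in Galton-Watson processes. {\it Journal of Applied Probability, 19}: 842-846.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. {\it ESAIM: Probability and Statistics, 6}: 271-292.

Rahimov, I. (2021). Homogeneous branching processes with non-homogeneous immigration. {\it Stochastics and Quality Control, 36}(2): 165-183.

Rahimov, I. and Yanev, G.P. (2012). Variance estimators in critical branching processes with non-homogeneous immigration. {\it Mathematical Population Studies, 19}(4): 188-199.

Rivlin, T.J. (1990). {\it Chebyshev Polynomials (2nd Edition).} New York: John Wiley.

Wang, L., Brown, L.D., Cai, T.T., and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. {\it Annals of Statistics, 36}: 646-664.

Wei, C.Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. {\it Annals of Statistics, 18}: 1757-1773.

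Winnicki, J. (1991). Estimation of the variances in the branching process with immigration. {\it Probability Theory and Related Fields, 88}: 77-106.

Yakovlev, A. and Yanev, N.M. (2006). Branching stochastic processes with immigration in analysis of renewing cell populations. {\it Mathematical Biosciences, 203}: 37-63.

\endgroup

\end{document}
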